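\documentclass[aps,prl,reprint,10pt]{revtex4-1}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=black,urlcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Eu}{\mathbb{E}_{\mathrm{u}}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}|}
\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eref}[1]{Eq.~\eqref{#1}}
\newcommand{\vt}{\boldsymbol{\tau}}
\DeclareMathOperator{\Tr}{tr}

\begin{document}

\title{Direct Fidelity Estimation with Few Pauli Settings and Sublinearly Many Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Direct fidelity estimation certifies any pure state of $n$ qubits from a number of Pauli settings that does not grow with $n$, but it can consume on the order of $d=2^n$ copies. We show that a \emph{constant} number of Pauli settings and $O((13/8)^n)\approx d^{0.70}$ copies suffice, for every pure target and every state in the lab. The best published bound for Pauli measurements is about $d^{0.97}$, and it uses a new setting for each copy. Our proof determines the worst-case variance of random Pauli measurements on pure targets: it is $\Theta((13/8)^n)$. For unitary channels, a constant number of settings and $O(d^{0.93})$ uses suffice, in place of $O(d^2)$.
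\end{abstract}

\maketitle

An experiment that checks a quantum state has two main costs. One is the number of copies it consumes. The other is the number of measurement settings, since changing the setting is often much slower than taking another shot. Direct fidelity estimation, due to Flammia and Liu~\cite{FL} and to da Silva, Landon-Cardinal and Poulin~\cite{dSLP}, makes the second cost independent of the size of the system. For any pure target $\rho$ on $n$ qubits and any lab state $\sigma$, the protocol of Ref.~\cite{FL} estimates $F=\Tr(\rho\sigma)$ with error $\varepsilon$ and failure probability $\delta$ from $O(1/\varepsilon^2\delta)$ Pauli settings. Its expected number of copies is $O(1/\varepsilon^2\delta+d\log(1/\delta)/\varepsilon^2)$, where $d=2^n$.

If each copy yields only the value of one Pauli observable, the factor $d$ is optimal up to logarithms~\cite{FOS}. However, an experiment that reads out single qubits obtains $n$ bits per copy, and the observable is just a product of some of them. Several refinements use the remaining bits to reduce the cost for particular targets~\cite{BNZ,ChaLee,BS}. The first worst-case improvement is recent. Acharya, Dharmavarapu, Liu and Yu~\cite{ADLY} proved that Pauli classical shadows~\cite{HKP} need only $O(d^{0.9675}\log(1/\delta)/\varepsilon^2)$ copies. That protocol draws its settings uniformly, and so it needs exponentially many of them: only a fraction $(2/3)^n$ of all settings are sensitive to the phase of a GHZ state. Other work reaches far smaller copy counts by changing the problem. It uses entangling gates~\cite{HKP}, or treats almost all targets instead of all~\cite{HPS,SWBF,CLS}, or uses adaptive non-Pauli measurements to test whether $F$ is very close to one~\cite{GHO}.

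Here we keep the constant number of settings and lower the number of copies to $O((13/8)^n)$, which is $O(d^{0.701})$. The target may be any pure state, and the lab state and the accuracy are arbitrary. All measurements are single-qubit Pauli measurements chosen in advance, and the estimator is an explicit formula.

The protocol combines the importance weights of Refs.~\cite{FL,dSLP} with the shadow estimator of Ref.~\cite{HKP}. The main new ingredient is a sharp bound on the variance of that estimator. We also show that no protocol based on single-qubit Pauli measurements can use fewer than order $(3/2)^n\approx d^{0.58}$ copies, and we extend the method to unitary channels. All proofs are completed in the appendices.

\paragraph{The protocol.}
Write $\vt=(\tau_x,\tau_y,\tau_z)$ for the Pauli matrices and $W_k$ for the $d^2$ Pauli strings. Let $\abs{k}$ be the number of non-identity factors in $W_k$. The characteristic function $\chi_\rho(k)=\Tr(\rho W_k)/\sqrt d$ satisfies $\sum_k\chi_\rho(k)\chi_\sigma(k)=\Tr(\rho\sigma)$. In particular $\chi_\rho(k)^2$ is a probability distribution.

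A \emph{setting} is a string $b\in\{x,y,z\}^n$. In this setting one measures $\tau_{b_i}$ on each qubit $i$ and records the outcomes $s\in\{1,-1\}^n$. We write $k\prec b$ if $W_k$ agrees with $b$ on all its non-identity factors. Define
\begin{align}
R(b,s)&=\bigotimes_{i=1}^n\tfrac12\bigl(I+3s_i\tau_{b_i}\bigr),\label{eqn-R}\\
f(b,s)&=\Tr[\rho R(b,s)],\\
h(b)&=\sum_{k\prec b}3^{\abs{k}}\chi_\rho(k)^2 .
\end{align}
The operator $R$ is the classical shadow of Ref.~\cite{HKP}. The weight $h(b)$ measures how much of $\rho$ is visible in the setting $b$.

To choose a setting, toss a fair coin. On heads, pick $b$ uniformly. On tails, draw $k$ with probability $\chi_\rho(k)^2$ and replace each identity factor of $W_k$ by a random axis. The result has distribution
\begin{equation}\label{eqn-prob}
\Pr(b)=3^{-n}\,\frac{1+h(b)}{2}.
\end{equation}
Measure $m$ copies of $\sigma$ in this one setting, with outcomes $s^{(1)},\dots,s^{(m)}$, and compute
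\begin{equation}\label{eqn-X}
X=\frac{2}{1+h(b)}\cdot\frac1m\sum_{j=1}^m f(b,s^{(j)}).
\end{equation}
Repeat this independently to form $\lceil8\log(1/\delta)\rceil$ groups of $\lceil16/\varepsilon^2\rceil$ values of $X$. The final estimate $Y$ is the median of the group averages.

\begin{theorem}\label{thm-main}
Let $\rho$ be any pure state and $\sigma$ any state of $n$ qubits, and let $0<\varepsilon,\delta\le1/2$. With $m=\lceil(13/8)^n\rceil$, we have $\Pr[\abs{Y-F}>\varepsilon]\le\delta$. The numbers of settings and of copies are, with certainty,
\begin{equation}
\ell=O\Bigl(\frac{\log(1/\delta)}{\varepsilon^2}\Bigr),\quad
N=O\Bigl(\Bigl(\frac{13}{8}\Bigr)^{\!n}\frac{\log(1/\delta)}{\varepsilon^2}\Bigr).
\end{equation}
\end{theorem}

To see where $m$ comes from, let $\Eu$ denote expectation over a \emph{uniform} setting $b$ and the outcome $s$ on one copy of $\sigma$. A short calculation (Appendix A) gives $\EE X=F$ and
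\begin{equation}\label{eqn-second}
\EE X^2\le2\Tr(\sigma^2)+\frac2m\,\Eu f^2 .
\end{equation}
The first term comes from the choice of setting, and the weights keep it below a constant. The second term is shot noise. Thus everything depends on the size of $\Eu f^2$.

\paragraph{The noise in a single shot.}
The argument of Ref.~\cite{HKP} gives $\Eu f^2\le2^n$, and Ref.~\cite{ADLY} lowers the base to about $1.96$. We find the exact base.

\begin{theorem}\label{thm-var}
For every $n$,
\begin{equation}\label{eqn-exact}
\max_{\sigma,\phi,\xi}\ \Eu\abs{\bra{\xi}R(b,s)\ket{\phi}}^2=(13/8)^n,
\end{equation}
where $\sigma$ ranges over states and $\phi,\xi$ over unit vectors. The maximum of $\Eu f^2$ over all $\sigma$ and all pure $\rho$ lies between $\frac14(13/8)^n$ and $(13/8)^n$.
\end{theorem}

With \eref{eqn-second} this gives $\EE X^2\le4$, and Theorem~\ref{thm-main} follows.

We outline the proof here and give it in Appendices B and C. Take three $n$-qubit registers holding $\sigma$, $\phi$ and $\xi$. The expectation in \eref{eqn-exact} equals the mean value of $(H/4)^{\otimes n}$, where $H$ couples one qubit from each register:
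\begin{equation}\label{eqn-H}
H=5+J_{12}+J_{13}-J_{23},\qquad J_{jk}=\vt_j\cdot\vt_k .
\end{equation}
This is a frustrated Heisenberg triangle. Its largest eigenvalue is $8$, which gives the bound $2^n$. Its largest value on a product of three qubit states is only $13/2$. The task is to show that entanglement \emph{within} each register cannot raise the value per site.

Call an operator \emph{separable} if it is a sum of tensor products of three positive operators. For separable operators this kind of multiplicativity is known~\cite{HM}, but $H$ is not separable. Instead we bound $H$ from above, one site at a time, by a separable operator that \emph{depends on the three reduced states at that site}. One rotation-invariant choice works except close to the maximizing states. There the reduced states are nearly pure, so we can afford to add a large weight on the basis states that they rarely occupy.

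\paragraph{Example: the worst case.}
Let $\ket{\phi}$ and $\ket{\xi}$ be $n$-fold powers of two qubit states whose Bloch vectors are $120^\circ$ apart. Let $\sigma$ be the pure product state along their bisector. These attain \eref{eqn-exact}, and a superposition of $\ket\phi$ and $\ket\xi$ is a target with $\Eu f^2\ge\frac14(13/8)^n$. The constant is not specific to the choice \eqref{eqn-R}. Every unbiased estimate $\hat\sigma$ of the state, formed from single-qubit measurements on one copy, has $\EE\abs{\Tr(\rho\hat\sigma)}^2\ge\frac14(13/8)^n$ for some $\sigma$ and some pure $\rho$ (Appendix D).

\paragraph{Structured targets.}
The savings found in Ref.~\cite{FL} for well-conditioned states carry over. Suppose every nonzero Pauli expectation value of $\rho$ has modulus at least $\alpha$. Then $\abs{f(b,s)}\le h(b)/\alpha$, and $m=\lceil1/\alpha^2\rceil$ shots per setting are enough (Appendix A). For a stabilizer state one shot is enough.

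The classical processing uses only product observables. This is clear for $f$, while
\begin{equation}
h(b)=\Tr\Bigl[(\rho\otimes\rho)\bigotimes_i\tfrac12\bigl(I\otimes I+3\tau_{b_i}\otimes\tau_{b_i}\bigr)\Bigr].
\end{equation}
Summing over some of the $b_i$ preserves this form, so $b$ can be sampled one letter at a time. For a matrix product state, choosing a setting and processing a shot therefore take time polynomial in $n$ and the bond dimension.

\paragraph{Comparison with the best possible protocol.}
The next result limits any further improvement. It allows arbitrarily many settings, as well as feed-forward.

\begin{theorem}\label{thm-lower}
Let $\rho$ be the GHZ state along the axis $(1,1,1)/\sqrt3$, and let $\varepsilon\le1/8$ and $\delta\le1/4$. Suppose a protocol measures $N$ copies in turn, using single-qubit Pauli measurements that may depend on all earlier outcomes. If it estimates $F$ to within $\varepsilon$ with probability at least $1-\delta$ for every $\sigma$, then $N=\Omega\bigl((3/2)^n\log(1/\delta)/\varepsilon^2\bigr)$.
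\end{theorem}

The reason is that every Pauli axis is tilted away from the equator of this state. Each measurement then reveals some information about the branch of the superposition, and the interference between the branches decays exponentially (Appendix D). So the copy count in Theorem~\ref{thm-main} has the optimal dependence on $\varepsilon$ and $\delta$, and the optimal base lies between $12/8$ and $13/8$.

\paragraph{Unitary channels.}
Now let the target be a unitary channel $\calU$ and let $\calE$ be the channel in the lab. Their entanglement fidelity $F_e$ is the overlap of their Choi states. A setting now consists of a Pauli basis for the input and one for the output. In each shot we prepare a uniformly random element of the input basis, apply $\calE$, and measure. The protocol of Ref.~\cite{FL} has this form and uses the channel $O(d^2)$ times. Reich, Gualdi and Koch~\cite{RGK} reduced this to $O(d)$, but they either use entangled inputs or obtain only bounds on the fidelity.

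\begin{theorem}\label{thm-channel}
Let $0<\varepsilon,\delta\le1/2$. For every unitary $\calU$ and every channel $\calE$, one can estimate $F_e$ to within $\varepsilon$, with failure probability at most $\delta$, from $O(\log(1/\delta)/\varepsilon^2)$ settings. The number of shots per setting is
\begin{equation}\label{eqn-mchannel}
m=\Bigl\lceil\min\bigl\{1.9^n e^{1.5\sqrt{n\log(3/\varepsilon)}},\ 2.3^n\bigr\}\Bigr\rceil .
\end{equation}
\end{theorem}

For fixed $\varepsilon$ and $\delta$ this is $O(d^{0.93})$ uses in total. The proof (Appendix E) applies our protocol to the Choi state, after discarding Pauli strings of unusually large weight.

\paragraph{Outlook.}
A constant number of Pauli settings is compatible with a number of copies that is exponentially smaller than $d$, for all pure states and all unitary channels. We have not closed the gap between $(3/2)^n$ and $(13/8)^n$. By Theorem~\ref{thm-var}, a better analysis of $\Eu f^2$ cannot close it. Progress on the upper bound must make further use of the target, for instance through the factor $1/(1+h)$ that we dropped from the shot noise in \eref{eqn-second}. We also do not know whether $1/\varepsilon^2$ settings are necessary once all single-qubit outcomes are recorded.

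\clearpage
\appendix

\section{A. Accuracy of the Estimate}

We prove Theorem~\ref{thm-main}, assuming Theorem~\ref{thm-var}. Let $s_k$ be the product of the $s_i$ over the non-identity sites of $W_k$. Expanding \eref{eqn-R} gives
\begin{equation}\label{eqn-f-expand}
f(b,s)=\frac1{\sqrt d}\sum_{k\prec b}3^{\abs k}\chi_\rho(k)s_k .
\end{equation}
For a fixed setting $b$, the mean of $f$ is therefore
\begin{equation}
g(b)=\sum_{k\prec b}3^{\abs k}\chi_\rho(k)\chi_\sigma(k).
\end{equation}
A uniform $b$ satisfies $k\prec b$ with probability $3^{-\abs k}$. Hence $\Eu h=1$ and $\Eu g=F$. By Eqs.~\eqref{eqn-prob} and \eqref{eqn-X}, $\EE X=\Eu g=F$.

The $m$ shots are independent given $b$, so
\begin{equation}\label{eqn-split}
\EE X^2\le\Eu\frac{2g^2}{1+h}+\frac1m\,\Eu\frac{2f^2}{1+h}.
\end{equation}
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eqn-cs}
g(b)^2\le h(b)\sum_{k\prec b}3^{\abs k}\chi_\sigma(k)^2 .
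\end{equation}
The last sum has uniform average $\Tr(\sigma^2)$. This proves \eref{eqn-second}.

By Theorem~\ref{thm-var} and the choice of $m$, we have $\EE X^2\le4$. By Chebyshev's inequality, a group average misses $F$ by more than $\varepsilon$ with probability at most $1/4$. The median of $K$ groups can miss only if at least half of them do. By Hoeffding's inequality this has probability at most $e^{-K/8}$, which is at most $\delta$ for $K=\lceil8\log(1/\delta)\rceil$.

For a well-conditioned target, $\abs{\chi_\rho(k)}/\sqrt d\le\chi_\rho(k)^2/\alpha$ for all $k$. So \eref{eqn-f-expand} gives $\abs f\le h/\alpha$. The second term of \eref{eqn-split} is then at most $2/(m\alpha^2)$, and the same argument applies with $m=\lceil1/\alpha^2\rceil$.

\section{B. Exact Value of the Single-Shot Noise}

Here we prove Theorem~\ref{thm-var}. We write $\phi$ for $\ket\phi\bra\phi$, and likewise for $\xi$.

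\textit{First step.} We derive \eref{eqn-H}. Let $S$ be the swap of two registers. Then
\begin{equation}
\abs{\bra\xi R\ket\phi}^2=\Tr(R\phi R\xi)=\Tr[(R\otimes R)S\,(\phi\otimes\xi)].
\end{equation}
On one qubit, put $E=(I+s\tau_a)/2$ and $r=(I+3s\tau_a)/2$. Terms that are odd in $s$ cancel, so
\begin{equation}
\frac13\sum_{a,s}E\otimes r\otimes r=\frac14(1+J_{12}+J_{13}+3J_{23}).
\end{equation}
Multiply this by the swap of qubits 2 and 3, which changes the sign of their singlet and fixes their triplet. The operator $J_{12}+J_{13}=\vt_1\cdot(\vt_2+\vt_3)$ vanishes on the singlet, so it is unchanged. The operator $1+3J_{23}$ equals $4$ on the triplet and $-8$ on the singlet, so it becomes $5-J_{23}$. Everything factors over the $n$ sites, and we obtain
\begin{equation}\label{eqn-tensor}
\Eu\abs{\bra\xi R\ket\phi}^2=4^{-n}\Tr[H^{\otimes n}(\sigma\otimes\phi\otimes\xi)].
\end{equation}

On the singlet of qubits 2 and 3, $H$ equals $8$. On their triplet, $J_{12}+J_{13}$ equals $2$ or $-4$, according to whether the total spin is $3/2$ or $1/2$. There $H$ equals $6$ or $0$. Thus $H\succeq0$, and the projector onto its kernel is
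\begin{equation}\label{eqn-Pi}
\Pi=\tfrac1{12}(3+J_{23}-2J_{12}-2J_{13}).
\end{equation}

Consider a product of three qubit states with Bloch vectors $u_1,u_2,u_3$, and put
\begin{equation}
w=u_1-u_2-u_3,\qquad \mu=\sum_{j=1}^3(1-\abs{u_j}^2).
\end{equation}
The mean value of $H$ in this state is
\begin{equation}\label{eqn-mean}
\begin{split}
\langle H\rangle&=5+u_1\cdot u_2+u_1\cdot u_3-u_2\cdot u_3\\
&=\tfrac{13}2-\tfrac12(\abs w^2+\mu).
\end{split}
\end{equation}
It equals $13/2$ for unit vectors with $u_1=u_2+u_3$. Taking $n$-fold powers shows that the value in \eref{eqn-exact} is attained. (Since $13/2-H$ is nonnegative on product states and $\Tr[H(13/2-H)]=-12$, we also see that $H$ is not separable.)

\textit{Second step.} The upper bound uses the following lemma, which is proved in Appendix C.

\begin{lemma}\label{lem-sep}
For any three qubit states $\omega_1,\omega_2,\omega_3$ there is a separable operator $\tilde H\succeq H$ such that
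\begin{equation}
\Tr[\tilde H(\omega_1\otimes\omega_2\otimes\omega_3)]\le13/2 .
\end{equation}
\end{lemma}

We claim that for all positive operators $A_1,A_2,A_3$ on $n$ qubits, the product $A=A_1\otimes A_2\otimes A_3$ satisfies
\begin{equation}\label{eqn-induction}
\Tr(H^{\otimes n}A)\le(13/2)^n\Tr A .
\end{equation}
This is trivial for $n=0$. For the inductive step we may assume that $\Tr A_j=1$. Let $\omega_j$ be the reduced state of $A_j$ on its first qubit. Lemma~\ref{lem-sep} supplies
\begin{equation}
\tilde H=\sum_\nu M_{1\nu}\otimes M_{2\nu}\otimes M_{3\nu},\qquad M_{j\nu}\succeq0 .
\end{equation}
Let $A_{j\nu}$ be the partial trace of $(M_{j\nu}\otimes I)A_j$ over the first qubit. It is a positive operator on $n-1$ qubits, with trace $\Tr(M_{j\nu}\omega_j)$. Since $H\succeq0$, we have $H^{\otimes n}\preceq\tilde H\otimes H^{\otimes(n-1)}$. Therefore
\begin{equation}
\begin{split}
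\Tr(H^{\otimes n}A)
&\le\sum_\nu\Tr\Bigl[H^{\otimes(n-1)}\bigotimes_jA_{j\nu}\Bigr]\\
&\le(13/2)^{n-1}\sum_\nu\prod_j\Tr(M_{j\nu}\omega_j)\\
&\le(13/2)^n .
\end{split}
\end{equation}
This proves \eref{eqn-induction}, and with \eref{eqn-tensor} it proves \eref{eqn-exact}.

\textit{Third step.} Taking $\phi=\xi$ gives $\Eu f^2\le(13/8)^n$. For the lower bound, let $\sigma,\phi,\xi$ attain the maximum, and put $\ket{\psi_j}=\ket\phi+\mathrm{i}^j\ket\xi$. Then
\begin{equation}\label{eqn-polar}
\ket\phi\bra\xi=\frac14\sum_{j=0}^3\mathrm{i}^j\ket{\psi_j}\bra{\psi_j},\quad
\frac14\sum_{j=0}^3\norm{\psi_j}^2=2 .
\end{equation}
The map $O\mapsto(\Eu\abs{\Tr(OR)}^2)^{1/2}$ is a seminorm. By the triangle inequality, one of the $\psi_j$, once normalized, is a target with $\Eu f^2\ge\frac14(13/8)^n$.

\section{C. Separable Upper Bounds}

We prove Lemma~\ref{lem-sep}. Let $u_j$ be the Bloch vector of $\omega_j$, and let $\langle\cdot\rangle$ denote the mean in $\omega_1\otimes\omega_2\otimes\omega_3$. By \eref{eqn-mean}, we are allowed to raise the mean of $H$ by
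\begin{equation}
B=\tfrac{13}2-\langle H\rangle=\tfrac12(\abs w^2+\mu).
\end{equation}

\textit{First case: $\langle\Pi\rangle\le B$.} Take
\begin{equation}
\tilde H=H+\Pi=\tfrac{21}4+\tfrac56(J_{12}+J_{13})-\tfrac{11}{12}J_{23}.
\end{equation}
Only separability needs to be checked. We obtain it by averaging a product state, as in Ref.~\cite{EW}. Choose unit vectors $v_2,v_3$ with $v_2\cdot v_3=-11/21$, and let $v_1=v_2+v_3$. Then $\abs{v_1}^2=20/21<1$ and $v_1\cdot v_2=v_1\cdot v_3=10/21$. For a Haar-random $T\in\mathrm{O}(3)$, the terms of odd degree in $T$ average to zero, so
\begin{equation}
\EE\bigotimes_{j=1}^3\bigl(I+(Tv_j)\cdot\vt\bigr)=1+\frac13\sum_{j<k}(v_j\cdot v_k)J_{jk}.
\end{equation}
The left side is separable, and the right side is $\frac4{21}\tilde H$.

\textit{Second case: $\langle\Pi\rangle>B$.} We first show that the $\omega_j$ are close to maximizing states. By Eqs.~\eqref{eqn-Pi} and \eqref{eqn-mean},
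\begin{equation}
12\langle\Pi\rangle=B+\tfrac32-u_1\cdot(u_2+u_3).
\end{equation}
Also $u_1\cdot(u_2+u_3)=\abs{u_1}^2-u_1\cdot w\ge1-\mu-\abs w$. Hence $11B<\frac12+\mu+\abs w$, that is,
\begin{equation}
11\abs w^2-2\abs w+9\mu<1 .
\end{equation}
This forces $\mu<4/33$ and $\abs w<0.41$. In particular $\abs{u_j}>0.9$ for each $j$. Let $e_j=u_j/\abs{u_j}$ and $\hat w=e_1-e_2-e_3$. Then
\begin{equation}\label{eqn-what}
\abs{\hat w}\le\abs w+\mu<0.54 .
\end{equation}

We work in the eigenbasis $\ket z$, $z\in\{0,1\}^3$, of $\omega_1\otimes\omega_2\otimes\omega_3$, in which qubit $j$ has Bloch vector $(-1)^{z_j}e_j$. Let $\abs z$ be the Hamming weight. Define $\tilde H$ to have the same off-diagonal entries as $H$, and the diagonal entries
\begin{equation}\label{eqn-diag}
\tilde H_{zz}=6.5,\ 5.5,\ 54,\ 30\quad\text{for }\abs z=0,1,2,3 .
\end{equation}
We check the three required properties in turn.

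(i) \emph{$\tilde H\succeq H$.} By \eref{eqn-mean}, every $H_{zz}$ is at most $6.5$. Reversing one of the $e_j$ moves $\hat w$ by a vector of length $2$. So for $\abs z=1$ we have $H_{zz}\le6.5-\frac12(1.46)^2<5.5$. Thus $\tilde H-H$ is diagonal and nonnegative.

(ii) \emph{$\langle\tilde H\rangle\le6.5$.} Let $o_j=(1-\abs{u_j})/(1+\abs{u_j})$ and $o=o_1+o_2+o_3$. Then $o\le\mu/1.9^2<1/29$. The probability of $z$ is proportional to $\prod_jo_j^{z_j}$. Hence $\langle\tilde H\rangle-6.5$ is a positive multiple of
\begin{equation}
\begin{split}
&-o+47.5\sum_{j<k}o_jo_k+23.5\,o_1o_2o_3\\
&\qquad\le o\Bigl(-1+\frac{47.5\,o}{3}+\frac{23.5\,o^2}{27}\Bigr)\le0 .
\end{split}
\end{equation}

(iii) \emph{$\tilde H$ is separable.} Write $\vt_j=e_jZ_j+\vt_j^\perp$, where $Z_j=e_j\cdot\vt_j$ is diagonal and the components of $\vt_j^\perp$ have zero diagonal. The off-diagonal part of $H$ consists of terms with one or two factors of $\vt^\perp$. We make each term separable by adding a diagonal operator, and then compare the total added with \eref{eqn-diag}.

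The terms with two factors are $\pm\vt_j^\perp\cdot\vt_k^\perp$. Take the singular value decomposition of the projection from the plane $e_j^\perp$ to the plane $e_k^\perp$. This writes such a term as a sum of two operators $c\,P\otimes Q$, where $\abs c\le1$ and $P,Q$ are Hermitian unitaries with zero diagonal. Let $D=\mathrm{diag}(1/2,2)$. Since $\det D=1$, the operators $D\pm cP$ and $D\pm Q$ are positive. So
\begin{equation}
D\otimes D+c\,P\otimes Q=\frac12\sum_\pm(D\pm cP)\otimes(D\pm Q),
\end{equation}
tensored with the identity on the remaining qubit, is separable. In total we add $2\sum_{j<k}D_jD_k$.

The terms with one factor connect strings $z,z'$ that differ at a single position $j$, say with $z_j=0$. The entry $H_{zz'}$ comes from $a\cdot\vt_j^\perp$, where $a$ is a signed sum of the other two vectors $e_k$. Its modulus is the length of the component of $a$ orthogonal to $e_j$, so $\abs{H_{zz'}}^2\le4$. If $z=000$, then for $j=1,2,3$ the vector $a$ is $e_2+e_3$, $e_1-e_3$, $e_1-e_2$, respectively. In each case $a=e_j\pm\hat w$, so $\abs{H_{zz'}}^2<0.3$ by \eref{eqn-what}.

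Add weights $\lambda,\lambda'\ge0$ at $z,z'$ with $\lambda\lambda'\ge\abs{H_{zz'}}^2$. Together with the entries $H_{zz'}$ and $H_{z'z}$, they form a positive operator on qubit $j$ tensored with projectors on the other two qubits. We use
\begin{equation}
(\lambda,\lambda')=(1,\,0.3),\ (0.2,\,20),\ (2,\,2)
\end{equation}
for $\abs z=0,1,2$, respectively.

The diagonal weight used at each string $z$ is as follows.
\begin{center}
\begin{tabular}{l|cccc}
$\abs z$ & $0$ & $1$ & $2$ & $3$\\\hline
terms with two factors & $\ 1.5\ $ & $\ 4.5\ $ & $\ 12\ $ & $\ 24\ $\\
terms with one factor & $3$ & $0.7$ & $42$ & $6$\\\hline
total & $4.5$ & $5.2$ & $54$ & $30$
\end{tabular}
\end{center}
No total exceeds the value in \eref{eqn-diag}. What remains of $\tilde H$ is diagonal and nonnegative, hence separable. This completes the proof of Lemma~\ref{lem-sep}.

\section{D. Lower Bounds}

\textit{Arbitrary Pauli protocols.} We prove Theorem~\ref{thm-lower}. Let $\ket{\Uparrow}$ and $\ket{\Downarrow}$ be the $n$-fold powers of the two eigenstates of $(\tau_x+\tau_y+\tau_z)/\sqrt3$. The target is $(\ket\Uparrow+\ket\Downarrow)/\sqrt2$. Put $\Gamma=\ket\Uparrow\bra\Downarrow+\ket\Downarrow\bra\Uparrow$ and
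\begin{equation}
\sigma_\pm=\frac I{2d}+\frac{\ket\Uparrow\bra\Uparrow+\ket\Downarrow\bra\Downarrow}4\pm2\varepsilon\Gamma .
\end{equation}
These are states when $\varepsilon\le1/8$. Their fidelities with the target differ by $4\varepsilon$, so the protocol distinguishes them with error at most $\delta$.

Measuring a qubit a second time reveals nothing further about $\sigma$, so we may assume that each qubit is measured exactly once. Fix the random coins and the outcomes on earlier copies. The measurement on the next copy is then in an orthonormal basis of $d$ products of Pauli eigenstates $\ket x$. Each Pauli eigenstate has squared overlaps $(1\pm1/\sqrt3)/2$ with the two tilted states, and the product of these is $1/6$. Hence $\abs{\bra x\Gamma\ket x}\le2\cdot6^{-n/2}$.

The outcome distributions $p_\pm$ therefore satisfy $\abs{p_+(x)-p_-(x)}\le8\varepsilon\,6^{-n/2}$ and $p_-(x)\ge1/(2d)$. Their relative entropy is at most
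\begin{equation}
\sum_x\frac{(p_+(x)-p_-(x))^2}{p_-(x)}\le128\,\varepsilon^2(2/3)^n .
\end{equation}
The chain rule and the data-processing inequality give
\begin{equation}
128\,N\varepsilon^2(2/3)^n\ge(1-2\delta)\log\frac{1-\delta}\delta ,
\end{equation}
which proves the theorem.

\textit{Unbiased estimates of the state.} Suppose $\hat\sigma$ is computed from single-qubit projective measurements on one copy, along arbitrary and possibly adaptive axes, and that $\EE\hat\sigma=\sigma$ for all $\sigma$. Let $K$ be the supremum of $\EE\abs{\bra\xi\hat\sigma\ket\phi}^2$ over $\sigma,\phi,\xi$. We show that $K\ge(13/8)^n$. The statement in the main text then follows from \eref{eqn-polar}.

Again assume that each qubit is measured once, and let $v_i$ be the Bloch vector of the eigenstate observed on qubit $i$. Relative to its law for the state $I/d$, the measurement record has density
\begin{equation}\label{eqn-density}
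\Tr\Bigl[\sigma\bigotimes_i(I+v_i\cdot\vt)\Bigr].
\end{equation}
Apply independent Haar-random unitaries to the qubits before measuring, and undo them in $\hat\sigma$ and in the $v_i$. This preserves unbiasedness and \eref{eqn-density}, and it does not increase $K$. Since the density depends only on $v=(v_1,\dots,v_n)$, the conditional mean of $\hat\sigma$ given $v$ does not depend on $\sigma$. Replace $\hat\sigma$ by this mean. By Jensen's inequality, $K$ again does not increase.

The new estimate is covariant under local rotations. In particular it commutes with rotations about each $v_i$, so it has the form $\sum_{L\subseteq\{1,\dots,n\}}c_L\prod_{i\in L}v_i\cdot\vt_i$ with constant coefficients. For the state $I/d$ the $v_i$ are now independent and uniform, so unbiasedness forces $c_L=3^{\abs L}/d$. Thus $\hat\sigma=\bigotimes_i\frac12(I+3v_i\cdot\vt)$. A uniform unit vector has the same moments up to degree three as a uniform choice among the six Pauli directions. So \eref{eqn-exact} applies to this estimate, and $K\ge(13/8)^n$.

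\section{E. Details for Channels}

We prove Theorem~\ref{thm-channel}. Let $\rho$ and $\sigma$ be the Choi states of $\calU$ and $\calE$, so that $F_e=\Tr(\rho\sigma)$. Their first $n$ qubits are maximally mixed. Measuring these qubits in a Pauli basis gives a uniformly random projector $E$ and leaves $\calE(E^T)$ on the other half. Since $E^T$ is a product of Pauli eigenstates, one use of $\calE$ simulates one Pauli measurement of $\sigma$.

Index the Pauli strings on $2n$ qubits by pairs $(k,k')$. If $U$ is the target unitary, then
\begin{equation}
\chi_\rho(k,k')=\Tr(W_{k'}UW_k^TU^\dagger)/d^2 .
\end{equation}
Summing the square over either index gives $1/d^2$. So under the distribution $\chi_\rho^2$, each of $\abs k$ and $\abs{k'}$ is binomial with mean $3n/4$. Let $t=\sqrt{n\log(3/\varepsilon)}$. Obtain $\rho'$ from $\rho$ by deleting all terms in which $\abs k$ or $\abs{k'}$ exceeds $3n/4+t$. By the Cauchy--Schwarz and Hoeffding inequalities,
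\begin{equation}
\abs{\Tr(\rho'\sigma)-F_e}\le\norm{\rho'-\rho}_2\le\sqrt2\,e^{-t^2/n}<\varepsilon/2 .
\end{equation}

Run the protocol of Theorem~\ref{thm-main} on $2n$ qubits with accuracy $\varepsilon/2$. Compute $h$ from $\rho$, but use $f=\Tr(\rho'R)$. Deleting terms does not affect the validity of \eref{eqn-cs}. So $\EE X=\Tr(\rho'\sigma)$, and \eref{eqn-second} still holds. It remains to show that $\Eu f^2\le m$.

Reveal the uniformly random axes and the outcomes one qubit at a time, with the inputs first. Given the past, let $u$ be the Bloch vector of the next qubit $i$. For real $\beta_0$ and $\beta\in\mathbb R^3$, the conditional mean of $(\beta_0+3s_i\beta_{b_i})^2$ is
\begin{equation}\label{eqn-onequbit}
\beta_0^2+2\beta_0\,u\cdot\beta+3\abs\beta^2 .
\end{equation}
On an input qubit $u=0$, so this equals $\beta_0^2+3\abs\beta^2$. On an output qubit it is at most $\frac52\beta_0^2+\frac{11}3\abs\beta^2$. Accordingly, give identity and non-identity factors the costs $1$ and $3$ on inputs, and $5/2$ and $11/3$ on outputs. The cost $\kappa(W)$ of a Pauli string is the product of the costs of its factors.

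Expand $\rho'$ in Pauli strings. On each qubit $j\le i$, replace $I$ by $1$, replace $\tau_{b_j}$ by $3s_j$, and replace the other two Pauli matrices by $0$. This leaves an operator $\sum_WC_i(W)\,W$ on the remaining qubits. Put $\Phi_i=\sum_W\kappa(W)C_i(W)^2$. Applying \eref{eqn-onequbit} to each coefficient $C_i(W)$ shows that $\Eu\Phi_i\le\Eu\Phi_{i-1}$. Since $\Phi_{2n}=f^2$, we conclude that
\begin{equation}
\Eu f^2\le\Phi_0=\Bigl(\frac58\Bigr)^{\!n}\sum_{k,k'}3^{\abs k}\Bigl(\frac{22}{15}\Bigr)^{\!\abs{k'}}\chi_{\rho'}(k,k')^2 .
\end{equation}
Both weights are at most $3n/4+t$, so
\begin{equation}
\Phi_0\le\Bigl[\tfrac58\bigl(\tfrac{22}5\bigr)^{3/4}\Bigr]^n\bigl(\tfrac{22}5\bigr)^t\le1.9^ne^{1.5t}.
\end{equation}
Alternatively, use $\abs{k'}\le n$ and $\sum_{k,k'}3^{\abs k}\chi_\rho(k,k')^2=(5/2)^n$. This gives $\Phi_0\le(55/24)^n\le2.3^n$. The two bounds together give \eref{eqn-mchannel}.

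\end{document}
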